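# The BFGS method fails on open sets of least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the BFGS method with a Wolfe line search that tries the unit step first and has Armijo constant at most $1/16$. Started from the identity matrix, it fails on a nonempty open set of data and starting points when it fits an exponential to sufficiently many samples, or trains a one-hidden-layer tanh network with no more neurons than inputs. With other initial matrices, it fails on open sets for every separable model that satisfies a linear independence condition. In two variables the failure persists in floating point arithmetic of sufficiently high precision and unbounded exponent range.

## 1. Introduction

Powell [11] proved that the BFGS method with Wolfe line searches converges for smooth convex functions with bounded level sets. We now know that convexity cannot be dropped. Powell [12] and Dai [2] found non-convergent cycles in the plane, and Mascarenhas [7] found one in which every step ends at the global minimizer along the search line. Later examples have a polynomial objective and unit steps [3], bounded level sets [8, 9], or arbitrary Wolfe constants [4].

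Each of these examples consists of one orbit and a function built to produce it. This leaves the practical question open, because a method that fails only on exceptional inputs may never be seen to fail. Mascarenhas raised the issue in [7]. In his experiments, rounding errors grew about tenfold per iteration and freed the method after some twenty steps. As far as we know, no published smooth example has been shown to survive a perturbation of its problem and initial data.

This work shows that failure can survive such perturbations, and that it occurs in ordinary fitting problems. For the models below, the data and initial conditions on which the method fails contain a nonempty open set. If they are drawn from a positive density, the method therefore fails with positive probability.

Fix constants $0<c_1\le 1/16$ and $c_1<c_2<1$. The usual values $10^{-4}$ and $0.9$ are allowed. With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, the BFGS iteration with unit steps is

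$$s_k=-B_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k-\frac{g_kg_k^T}{\Delta_k}+\frac{y_ky_k^T}{\delta_k}, \tag{1}$$

where $\Delta_k=-g_k^Ts_k$, $\delta_k=y_k^Ts_k$ and $B_0$ is symmetric positive definite. We say that the method *fails* for the triple $(f,x_0,B_0)$ if the iterates are bounded, $\inf_k\|g_k\|>0$, and every step satisfies the strong Wolfe conditions

$$f(x_{k+1})<f(x_k)-c_1\Delta_k,\qquad |g_{k+1}^Ts_k|<c_2\Delta_k. \tag{2}$$

Every Armijo, Wolfe or strong Wolfe search that starts with the unit step, as recommended in [10], then produces these same iterates.

Our objective functions have the form

$$f(u,z,v,w)=h(w)+z\,\varphi(u,z,v,w), \tag{3}$$

where $u$ and $z$ are scalars, the vectors $v$ and $w$ may be absent, and $h,\varphi$ are $C^2$. Two such functions are close if their $h$ and $\varphi$ are $C^2$-close on compact sets. This form arises whenever a model contains a term with its own amplitude $z$ and shape parameters $(u,v)$, since the shape is irrelevant at $z=0$. Separable least squares problems [6] and neural networks [5] are examples.

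The cycles in [2, 3, 7] approach flat pieces of a level set, which in a general function would be an accident. In (3) the flat piece belongs to the model, and no change in the data removes it.

The construction starts from the zigzag

$$x_k=\big(k,\,(-\tfrac12)^k\big),\qquad g_k=\big(-3\cdot2^{-k},\,(-1)^k\big),\qquad B_k=\operatorname{diag}\big(3\cdot 2^{-k},\,\tfrac23\,2^k\big). \tag{4}$$

It satisfies (1) for $f=z\varphi(u)$ if $\varphi(k)=(-1)^k$ and $\varphi'(k)=-3(-1)^k$. Moreover, $g_{k+1}^Ts_k=0$ and each step decreases $f$ by $\Delta_k/9$. It is a self-similar version, in the manner of [7], of the orbit used in [4].

The second derivatives $\varphi''(k)$ do not affect this orbit, but they do affect its neighbors. We use them as feedback gains, an idea familiar from pole assignment by periodic output feedback [1], and choose them to cancel perturbations to first order. We then make the zigzag turn around and close up. Finally, we insert slightly inexact steps that damp the variables $w$. The result is our main theorem.

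**Theorem 1.** *There are distinct real numbers $u_0=0,u_1,\dots,u_{N-1}$, a polynomial $P$ and $\kappa\in(0,1)$, depending only on $c_2$, with the following property. Let $f$ have the form (3), with $\nabla h(w_0)=0$, and let $u\mapsto\varphi(u,0,v_0,w_0)$ agree with $P$ to second order at each $u_j$. Let $M_v$ and $M_w$ be positive definite, with*

$$(1-\kappa)M_w\preceq\nabla^2h(w_0)\preceq(1+\kappa)M_w,$$

*and put*

$$x_0=(0,\rho,v_0,w_0),\qquad B_0=\operatorname{diag}\big(3\rho,\ 2/(3\rho),\ M_v,\ M_w\big). \tag{5}$$

*(a) If $\rho>0$ is small enough, the method fails for all triples near $(f,x_0,B_0)$ whose objective has the form (3).*

*(b) The same holds for every $\rho>0$ if $f$ has the same value and gradient as $h(w_0)+zP(u)$ at all points $(u_j,z,v_0,w_0)$.*

The first application concerns a model with one term more than it needs. Arbitrarily small errors in the data are then enough to create a trap.

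**Theorem 2.** *Let $F(w)$ and $\Psi(u,v,w)$ be smooth maps into $\mathbb R^p$, and let*

$$f=\tfrac12\|F(w)+z\Psi(u,v,w)-Y\|^2 .$$

*Suppose that, for some $v_0$, $w_0$, $a\ne0$ and $b$, the columns of $F'(w_0)$ and the $3N$ vectors $\partial_u^i\Psi(au_j+b,v_0,w_0)$, $i=0,1,2$, are linearly independent. Then the method fails on an open set of triples $(Y,x_0,B_0)$ in which $Y$ comes arbitrarily close to $F(w_0)$.*

In Section 4 we verify the hypothesis for sums of exponentials and for one-hidden-layer tanh networks of any width and input dimension, with sufficiently many generic samples. The matrices $B_0$ in Theorem 2 depend on the problem. The next theorem uses the identity.

**Theorem 3.** *Let $B_0=I$.*

*(a) For any $p\ge3N$ distinct positive numbers $t_i$, the method fails for*

$$f(u,z)=\frac12\sum_{i=1}^p\big(ze^{-ut_i}-Y_i\big)^2$$

*on a nonempty open set of pairs $(Y,x_0)$.*

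*(b) Let $d\ge q\ge1$, write $\hat t=(t,1)$ for $t\in\mathbb R^d$, and consider the network*

$$m(t)=\beta+\sum_{j=1}^qz_j\tanh(\theta_j^T\hat t\,).$$

*For some $p$, the method fails for $f=\frac1{2p}\sum_{i=1}^p(m(t_i)-Y_i)^2$ on a nonempty open set of training sets $(t_i,Y_i)_{i\le p}$ and initial parameters $(\beta,z_j,\theta_j)$.*

The last theorem addresses the question of finite precision. We use the inverse form of (1), in which $s=-Hg$ and

$$H_+=H-\frac{s(Hy)^T+(Hy)s^T}{\delta}+\Big(1+\frac{y^THy}{\delta}\Big)\frac{ss^T}{\delta}, \tag{6}$$

with one triangle of $H$ stored. Each arithmetic operation may commit an arbitrary relative error of size at most $\epsilon_M$. There is no underflow or overflow.

**Theorem 4.** *When $v$ and $w$ are absent, the open sets in Theorems 1, 2 and 3(a) can be chosen so that each of their members has the following property. Suppose that $\partial_uf$ and $\partial_zf$ are computed with errors $O(\epsilon_M|z|)$ and $O(\epsilon_M)$ on bounded sets. If $\epsilon_M$ is small enough, then the computed iterates are bounded, $\inf_k\|\nabla f(x_k)\|>0$, and all the steps $x_{k+1}-x_k$ satisfy (2) with a margin of at least a fixed positive multiple of $|z_k|$.*

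The usual formulas for the gradient have this accuracy, because $\partial_uf$ contains the factor $z$. For $f=zP(u)$ the function values also have errors $O(\epsilon_M|z|)$, so the computed Wolfe tests accept the unit step forever. For least squares they accept it at least until the remaining decrease along the orbit is comparable to the rounding error in $f$. The gradient is still bounded away from zero at that moment.

These results have limits. We have not estimated $N$, the size of the open sets or the required precision, so we do not claim that failure is frequent or that double precision suffices. The responses that we construct for Theorem 3 may be large. Our steps are Wolfe steps, not global minimizers along the search lines.

Section 2 builds the cycle and is mostly algebraic. Section 3 contains the estimates that prove Theorems 1 and 4. Section 4 derives Theorems 2 and 3 by interpolation.

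## 2. Algebra

In this section $x=(u,z)$ and we choose the gradients freely. The objective function appears only at the end.

A *state* is a triple $(x,g,B)$ with $z\ne0$, $g=(g^u,g^z)\neq0$ and $B$ positive definite. Its *value* is $\nu=zg^z$. This is the value at $x$ of any function $z\varphi(u)$ whose gradient there is $g$. A choice of the next gradient $g_+$ determines the next state by (1). A *path* is a finite sequence of such steps, each satisfying

$$0<\nu_+<\nu-\Delta/16,\qquad |g_+^Ts|<c_2\Delta. \tag{7}$$

These conditions are open. They imply $\delta>0$, so $B_+$ is positive definite.

Translations in $u$ take paths to paths. So do the scalings

$$(x,g,B)\mapsto(Ex,\ cE^{-1}g,\ cE^{-1}BE^{-1}),\qquad E=\operatorname{diag}(a,b),\quad ab\ne0,\quad c>0. \tag{8}$$

With $D=\operatorname{diag}(1,z)$, put

$$\hat g=Dg/|z|,\qquad \hat B=DBD/|z|.$$

We call $(\hat g,\hat B)$ the *shape* of the state and $(u,\hat g,\hat B)\in\mathbb R^6$ the *reduced state*. States with the same shape differ by a translation and a scaling with $a=1$ and $c=|b|$. Hence a path that ends in a given shape can be continued by a copy of any path that starts with it.

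All the states of the zigzag (4) have shape $\Sigma(1,1)$, where

$$\Sigma(a,c)=\big((-3c/a,\ c),\ \operatorname{diag}(3c/a^2,\ 2c/3)\big).$$

A path from $\Sigma(1,1)$ to $\Sigma(a,c)$ has *type* $(a,c)$. By (8), paths of types $(a,c)$ and $(a',c')$ can be joined into one of type $(aa',cc')$.

To study stability, attach a number $\varphi_k''$ to each state of a path, and take $C^2$ functions $\varphi_k$ with

$$\varphi_k(u_k)=g_k^z,\qquad \varphi_k'(u_k)=g_k^u/z_k,\qquad \varphi_k''(u_k)=\varphi_k''. \tag{9}$$

If the gradient near $x_k$ is that of $z\varphi_k(u)$, then $\hat g=\operatorname{sgn}(z)(\varphi_k'(u),\varphi_k(u))$. The $k$th step thus induces a $C^1$ map

$$G_k:(u,\hat B)\mapsto(u_+,\hat B_+).$$

Its derivative $J_k$ on the path depends only on the states and the attached numbers, and it depends on them continuously.

**Lemma 1.** *(a) For five steps of the zigzag, and for all nearby paths, the map from the five new gradients to the final reduced state is a submersion.*

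*(b) On some initial segment of the zigzag, the numbers $\varphi_k''$ can be chosen so that the product of the $J_k$ is zero.*

*Proof.* Near the $k$th reduced state of the zigzag, use the coordinates $U,\alpha,\beta,\sigma,\tau,C$ given by

$$u=k+U,\quad \hat g=(-3(1+\alpha),\,1+\beta),\quad -\hat B^{-1}\hat g=\big(1+\sigma,\,-\tfrac32(1+\tau)\big),\quad \hat B_{12}=\tfrac23C.$$

We may take $z=1$. Then $z_+=-\frac12(1+3\tau)$ and $(B_+)_{12}=-\frac23C_+$. To first order,

$$\begin{aligned}
g_+&=\big(-\tfrac32(1+\alpha_++3\tau),\ -1-\beta_+\big),\\
s_+&=\big(1+\sigma_+,\ \tfrac34(1+\tau_++3\tau)\big),\\
y&=\big(\tfrac32(1+2\alpha-\alpha_+-3\tau),\ -2-\beta-\beta_+\big),\\
\Delta&=\tfrac92+\tfrac32(2\alpha+2\sigma+\beta+\tau),\\
\delta&=\tfrac92+\tfrac32(2\alpha-\alpha_++\sigma-\tau+\beta+\beta_+).
\end{aligned}$$

Clearly $U_+=U+\sigma$. The off-diagonal entry of the update in (1) gives

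$$C_+=-C+\alpha-\tfrac23\alpha_+-\tfrac12\beta+\tfrac16\beta_++\tfrac13\sigma-\tfrac73\tau .$$

Eliminating the diagonal of $B_+$ between $B_+s=y$ and $B_+s_+=-g_+$ gives

$$\sigma_+=\sigma+6\tau+2(\alpha_+-\alpha)+C_+,\qquad \tau_+=-2\tau+\tfrac12(\beta_+-\beta)+C_+ .$$

Gradients that come from (9) have $\beta=-3U$ and $\alpha=K_kU$, where the gain $K_k=\varphi_k''/\varphi_k'(u_k)$ is at our disposal. For the moment, impose only $\beta=-3U$ at each state. The vector $X=(U,\ \sigma-\frac43\alpha,\ \tau+\frac23\alpha,\ C+\frac23\alpha)^T$ then satisfies

$$X_+=\Gamma X+\alpha\,\mathbf b,\qquad
\Gamma=\begin{pmatrix}1&1&0&0\\1&5/6&11/3&-1\\1&-5/3&-13/3&-1\\1&-1/6&-7/3&-1\end{pmatrix},\qquad
\mathbf b=\frac13\begin{pmatrix}4\\-5\\7\\9\end{pmatrix}.$$

The characteristic polynomial of $\Gamma$ is $\lambda^4+\frac72\lambda^3-2\lambda^2-\frac92\lambda-7$. The first entries of $3\Gamma^i\mathbf b$, for $i=0,1,2,3$, are $4,-1,31/2,-201/4$. Hence

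$$3e_1^T(\lambda I-\Gamma)^{-1}\mathbf b=\frac{4\lambda^3+13\lambda^2+4\lambda-12}{\lambda^4+\frac72\lambda^3-2\lambda^2-\frac92\lambda-7}. \tag{10}$$

The numerator is $(\lambda+2)^2(4\lambda-3)$, and the denominator is negative at $-2$ and at $3/4$. The fraction is therefore in lowest terms. It follows that the four vectors $\Gamma^i\mathbf b$ are independent, and so are the four rows $e_1^T\Gamma^i$, since otherwise (10) could be written with a denominator of lower degree.

To prove (a), start with the zero perturbation. The inputs $\alpha_1,\dots,\alpha_4$ produce any $X_5$, and $\alpha_5$ is free. We thus reach the whole hyperplane $\beta_5=-3U_5$. Changing $\beta_5$ alone does not change $U_5$, so it takes us out of this hyperplane. The derivative is therefore onto, and this is an open condition.

To prove (b), use a basis in which $\Gamma$ is a companion matrix. The state is then $(\chi_0,\chi_1,\chi_2,\chi_3)$. A step deletes the first entry and appends $\alpha$ plus a linear function of the state. By (10),

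$$3U=-12\chi_0+4\chi_1+13\chi_2+4\chi_3. \tag{11}$$

Take any $X\ne0$. With zero gains, we reach a state with $U\neq0$ in at most three steps. Whenever $U\ne0$, the choice of the gain lets us append any number we like. Append one large number and then four zeros. This is possible because the coefficients in (11) are all nonzero, so $U\ne0$ while the large entry is present. The resulting state is zero.

Apply this procedure to a nonzero vector in the range of the product constructed so far. Each application lowers the rank, so at most four are needed. ∎

By (a) and the implicit function theorem, any two shapes near $\Sigma(1,1)$ are joined by a five-step path near the zigzag. In particular, all types near $(1,1)$ occur. Since types multiply, *all types with $a>0$ occur*. The next lemma reverses the direction of travel.

**Lemma 2.** *There is a path of type $(-1,1)$.*

*Proof.* For $k=-3-j$, with $j\ge0$, put

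$$z_k=\tfrac{81}2(-2)^j+\tfrac74-6j,\qquad g_k=\big(\tfrac{243}2\,2^j+6(-1)^j,\ 16(-1)^j\big),$$

$$s_k=\big(-16,\ 6-\tfrac{243}4(-2)^j\big),\qquad \Delta_k=2916\cdot2^j .$$

Continue as follows. The first row is the case $j=0$.

| $k$ | $z_k$ | $g_k$ | $s_k$ | $\Delta_k$ | $\nu_k$ |
|---|---|---|---|---|---|
| $-3$ | $169/4$ | $(255/2,\ 16)$ | $(-16,\ -219/4)$ | $2916$ | $676$ |
| $-2$ | $-25/2$ | $(219/2,\ -32)$ | $(-48,\ 18)$ | $5832$ | $400$ |
| $-1$ | $11/2$ | $(3/2,\ 4)$ | $(-3/2,\ -9/2)$ | $81/4$ | $22$ |
| $0$ | $1$ | $(-3,\ 1)$ | $(1,\ -3/2)$ | $9/2$ | $1$ |

Also put $g_1=(-3/2,-1)$ and $\Delta_1=9/4$. Substitution shows that, for $k\le-1$,

$$z_{k+1}=z_k+s_k^z,\qquad g_k^Ts_k=-\Delta_k,\qquad g_{k+1}^Ts_k=0,\qquad g_{k+2}=\lambda_ky_k .$$

Here $\lambda_k=-1/2$ for $k\le-5$, and $\lambda_{-4},\dots,\lambda_{-1}$ are $-1,-1/12,1/36,1/3$. In every case $\lambda_k^2=\Delta_{k+2}/\Delta_k$. As in [7], these identities imply that the positive definite matrices

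$$B_k=\frac{g_kg_k^T}{\Delta_k}+\frac{g_{k+1}g_{k+1}^T}{\Delta_{k+1}}$$

satisfy (1). The table shows that (7) holds for $k=-3,-2,-1$. For $j\ge1$ it follows from

$$\nu_k-\nu_{k+1}=324\cdot2^j+(-1)^j(152-192j)>\tfrac{729}4\,2^j=\Delta_k/16 .$$

The shape at $k=0$ is $\Sigma(1,1)$. As $k\to-\infty$, the shapes tend to

$$\big((3,16),\operatorname{diag}(3/16,32/3)\big)=\Sigma(-16,16).$$

Apply (8) with $(a,b,c)=(-1/16,1,1/16)$. The early shapes are now close to $\Sigma(1,1)$, so one of them can be reached from $\Sigma(1,1)$. This gives a path of type $(-1/16,1/16)$, which we join to one of type $(16,16)$. ∎

We will see in Section 3 that, to first order, the variables $w$ are governed by copies of the linear system

$$w_{k+1}=(1-\mu)w_k+\ell_k^Ts_k,\qquad
\ell_{k+1}=\ell_k-\mu\Big((w_{k+1}-w_k)\frac{y_k}{\delta_k}-w_k\frac{g_k}{\Delta_k}\Big), \tag{12}$$

with $w_k\in\mathbb R$, $\ell_k\in\mathbb R^2$ and $\mu$ near $1$. Let $R_k(\mu)$ be the matrix of this step in the coordinates $(w,D\ell)/|z|^{1/2}$. It depends only on $\mu$ and the two shapes, and it is continuous in them. Reflecting $u$ conjugates it by a change of sign.

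**Lemma 3.** *There are paths of type $(1,1)$ along which the product of the $R_k(1)$ is arbitrarily small.*

*Proof.* Put $e_k=g_{k+1}^Ts_k=\delta_k-\Delta_k$. Perturb the first step of the zigzag slightly so that $e_0\ne0$. Return to $\Sigma(1,1)$ in five steps, and take one more zigzag step. Repeat these seven steps indefinitely.

For $\mu=1$, (12) gives $\ell_k^Ts_k=w_{k+1}$ and $\ell_{k+1}^Ts_k=0$. Consecutive steps are independent, so for $k\ge1$ the vector $\ell_k$ is determined linearly by $w_{k+1}$. Therefore

$$w_{k+2}=a_kw_{k+1}-b_kw_k,$$

with coefficients of period seven. Since $y_k^Ts_{k+1}=s_k^TB_{k+1}s_{k+1}=-e_k$, we have

$$b_k=-\Big(\frac{y_k}{\delta_k}+\frac{g_k}{\Delta_k}\Big)^Ts_{k+1}=\frac{\Delta_{k+1}-e_k^2/\delta_k}{\Delta_k}.$$

On the zigzag itself, $\ell_k=-w_{k+1}g_k/\Delta_k$ and $a_k=b_k=1/2$. The characteristic roots are $(1\pm i\sqrt7)/4$, and their seventh powers are not real.

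For a small perturbation, the $b_k$ are thus positive and the two multipliers over a period are complex conjugates. Their squared modulus is

$$b_0\cdots b_6<\Delta_7/\Delta_0=|z_7/z_0| .$$

Hence $w_k/|z_k|^{1/2}\to0$ for every solution. Since the shapes are periodic, $D_k\ell_k=O(w_{k+1})$, and the lemma follows. ∎

We now assemble the cycle.

**Lemma 4.** *There is a path of some length $N$, starting at the first state of (4), with attached numbers satisfying $\varphi_N''=\varphi_0''$, such that:*

1. *its first and last reduced states coincide, and $z_N=\Lambda\in(0,1)$;*
2. *$\|J_{N-1}\cdots J_0\|<1/4$ and $\|R_{N-1}(1)\cdots R_0(1)\|<1/4$;*
3. *$u_0,\dots,u_{N-1}$ are distinct.*

*Proof.* Join the segment from Lemma 1(b), a path from Lemma 3, the path from Lemma 2, and ten reflected zigzag steps. The result has type $(-1,1)$. Continue it by its own reflection.

The displacements in $u$ cancel, and the final shape is $\Sigma(1,1)$. Also, $z_N$ is the square of $z_{N/2}$, and $z_N=\nu_N<\nu_0=1$. This gives item 1. Take the $\varphi_k''$ from Lemma 1(b) on the first segment and zero elsewhere. The product of the $J_k$ is then zero. A suitable choice in Lemma 3 gives item 2, because the other factors do not depend on that choice.

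It remains to separate the $u_k$. Conditions (7), item 2 and existing inequalities $u_i\ne u_j$ survive small perturbations. So it suffices to remove one coincidence $u_i=u_j$, with $0\le i<j<N$, by an arbitrarily small perturbation that preserves item 1.

For $k\ge2$, we can move $u_k$ without moving any earlier iterate, by changing $g_{k-1}$. Indeed, $u_k-u_{k-1}$ is an analytic function of $g_{k-1}$ on the half-plane $\delta_{k-2}>0$. It vanishes at $g_{k-1}=0$ but not on our path, so it is not constant on any open set.

Note that $u_{N-10}<\dots<u_N=u_0<u_1$, and in particular $j\ge2$. If $j\le N-5$, move $u_j$ and use Lemma 1(a) on the last five steps to restore the final reduced state. If $j>N-5$, then $2\le i<N-10$. In this case move $u_i$, use the five steps ending at $N-5$ to restore the reduced state there, and rescale the remaining steps. In both cases the coincidence disappears. ∎

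Let $P$ be the Hermite polynomial that has the data (9) at $u_0,\dots,u_{N-1}$. The BFGS iterates for $zP(u)$ follow the path of Lemma 4 and then repeat it, with $z$ multiplied by $\Lambda$ on each lap. Since the values $\nu_k$ are positive, $P(u_k)\ne0$. Finally, choose $\kappa\in(0,1)$ so that

$$\|R_{N-1}(\mu)\cdots R_0(\mu)\|<1/4\qquad\text{for }|\mu-1|\le\kappa. \tag{13}$$

## 3. Estimates

In this section we prove Theorems 1 and 4.

*Proof of Theorem 1.* We first separate $\xi=(u,z)$ from $\zeta=(v,w)$. A positive definite matrix $B$ has a unique representation

$$s^TBs=s_\xi^TTs_\xi+(s_\zeta-Ls_\xi)^TM(s_\zeta-Ls_\xi)\qquad\text{for all }s,$$

with $T$ and $M$ positive definite. Put

$$\gamma=g_\xi+L^Tg_\zeta,\qquad \eta=y_\xi+L^Ty_\zeta,\qquad W=\frac{y_\zeta\eta^T}{\delta}-\frac{g_\zeta\gamma^T}{\Delta}.$$

Writing (1) in the coordinates $(s_\xi,\,s_\zeta-Ls_\xi)$ and completing the square, we obtain

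$$\begin{aligned}
s_\xi&=-T^{-1}\gamma, & s_\zeta&=Ls_\xi-M^{-1}g_\zeta,\\
\Delta&=-\gamma^Ts_\xi+g_\zeta^TM^{-1}g_\zeta,\qquad & \delta&=\eta^Ts_\xi-y_\zeta^TM^{-1}g_\zeta,\\
M_+&=M-\frac{g_\zeta g_\zeta^T}{\Delta}+\frac{y_\zeta y_\zeta^T}{\delta}, & L_+&=L-M_+^{-1}W,
\end{aligned} \tag{14}$$

and

$$T_+=T-\frac{\gamma\gamma^T}{\Delta}+\frac{\eta\eta^T}{\delta}-W^TM_+^{-1}W. \tag{15}$$

For the function in the statement, put $A=\nabla^2h(w_0)$ and $\psi(u)=\varphi(u,0,v_0,w_0)$. Let $G_k$ be the maps of Section 2 with $\varphi_k=\psi$, and let $M_0=\operatorname{diag}(M_v,M_w)$.

From now on, $h$ and $\varphi$ belong to a perturbed objective. Let $\omega$ be its $C^2$ distance from the given one on a fixed compact neighborhood of the points $(u_j,0,v_0,w_0)$. Since $A$ is positive definite, for small $\omega$ the function $h$ has a stationary point $w_*=w_0+O(\omega)$.

We compare an iterate with the state of the cycle that has the same index $k$ modulo $N$, assuming that their coordinates $z$ have the same sign. Let $\varepsilon=|z|^{1/2}$, and split the rows of $L$ into $L_v$ and $L_w$. We measure the deviation by

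$$\begin{aligned}
E_1&=\big(u-u_k,\ \ DTD/\varepsilon^2-\hat B_k\big),\\
E_2&=\big(w-w_*,\ \ L_wD\big)/\varepsilon,\\
E_3&=\big(v-L_v\xi-v_0,\ \ L_vD,\ \ M-M_0\big).
\end{aligned}$$

We use Euclidean norms of the entries. For $E_2$, we first pass to a basis of eigenvectors of $M_w^{-1}A$. The corresponding eigenvalues lie in $[1-\kappa,1+\kappa]$.

Suppose that $\varepsilon$, $\omega$ and the $\|E_i\|$ are at most a small number $r$, and put

$$e=\varepsilon+\omega+\|E_2\|+\|E_3\|,\qquad e'=\varepsilon+\|E_2\| .$$

Below, the constants in $O(\cdot)$ are uniform, and $o(1)$ tends to zero uniformly with $r$.

*One step.* We have $v-v_0=O(\|E_3\|)$ and $w-w_0=O(e)$. Differentiating (3) gives

$$g_v=O(\varepsilon^2),\qquad g_w=(A+o(1))(w-w_*)+O(\varepsilon^2), \tag{16}$$

and $Dg_\xi/\varepsilon^2=\operatorname{sgn}(z)(\partial_u\varphi,\ \varphi+z\partial_z\varphi)$. By (16), $DL^Tg_\zeta/\varepsilon^2=O(e)$. Thus

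$$D\gamma/\varepsilon^2=\operatorname{sgn}(z)\big(\psi'(u),\psi(u)\big)+O(e).$$

Compare the actual step with the planar step for $z\psi(u)$ from $\xi$, with matrix $T$. By (14), their values of $D^{-1}s_\xi$ differ by $O(e)$. In particular,

$$u_+=u_{k+1}+o(1),\qquad z_+/z=z_{k+1}/z_k+o(1), \tag{17}$$

so $z_+$ has the correct sign. Also $v_+-v_0=O(e)$ and $w_+-w_*=O(\varepsilon e')$. The same gradient estimates therefore hold at the new point.

It follows that $D\eta/\varepsilon^2$, $\Delta/\varepsilon^2$ and $\delta/\varepsilon^2$ differ from their planar counterparts by $O(e)$. The last two are bounded away from zero. Moreover, $g_\zeta$, $y_\zeta$ and $WD$ are $O(\varepsilon e')$. Equations (14) and (15) now give

$$M_+-M=O(e'^2),\qquad (L_+-L)D=O(\varepsilon e'), \tag{18}$$

$$\big(u_+,\ D_+T_+D_+/\varepsilon_+^2\big)=G_k\big(u,\ DTD/\varepsilon^2\big)+O(e). \tag{19}$$

Next, substitute (16) into the rows of $s_\zeta$ and $L_+$ that correspond to $w$. In each eigendirection of $M_w^{-1}A$, the leading terms are exactly (12), with $\mu$ the eigenvalue and $\ell^T$ the corresponding row of $L_w$. Hence

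$$(E_2)_+=\mathcal R_kE_2+o(1)\|E_2\|+O(\varepsilon), \tag{20}$$

where $\mathcal R_k$ is the direct sum of these matrices $R_k(\mu)$.

Finally, (14) and (18) give

$$\begin{aligned}
v_+-(L_v)_+\xi_+&=v-L_v\xi+O(\varepsilon),\\
(L_v)_+D_+&=L_vD\operatorname{diag}(1,z_+/z)+O(\varepsilon).
\end{aligned} \tag{21}$$

*One lap.* We compose these estimates over $N$ steps, starting at an index divisible by $N$ and reducing $r$ if necessary. The intermediate deviations are $O(r)$. By (17), a lap multiplies $z$ by $\Lambda+o(1)$, which lies in $(0,1)$.

Denote the quantities at the end of the lap by a tilde. By Lemma 4, (13) and (18)–(21), there are $\vartheta<1$, $C$ and a fixed $r>0$ for which

$$\begin{aligned}
\tilde\varepsilon&\le\vartheta\varepsilon,\\
\|\tilde E_2\|&\le\tfrac12\|E_2\|+C\varepsilon,\\
\|\tilde E_3\|&\le\|E_3\|+C(\varepsilon+\|E_2\|),\\
\|\tilde E_1\|&\le\tfrac12\|E_1\|+C(\varepsilon+\omega+\|E_2\|+\|E_3\|).
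\end{aligned} \tag{22}$$

*All laps.* Suppose that initially $\varepsilon$, $\omega$ and the $\|E_i\|$ are less than $r'$. As long as (22) applies, its first two lines show that the sums of $\varepsilon$ and of $\|E_2\|$ over the laps are $O(r')$. The third line then gives $\|E_3\|=O(r')$, and the fourth gives $\|E_1\|=O(r')$. These constants do not depend on the number of laps. If $r'$ is small enough, the bound $r$ is therefore never reached, and by induction (22) applies forever.

The iterates are then bounded, and $\partial_zf=P(u_k)+o(1)$ stays away from zero. Furthermore,

$$\frac{f(x)-h(w_*)}{|z|}=\frac{\nu_k}{|z_k|}+o(1),\qquad \frac{f(x_+)-h(w_*)}{|z|}=\frac{\nu_{k+1}}{|z_k|}+o(1).$$

Likewise, $\Delta/|z|$ and $g_+^Ts/|z|=(\delta-\Delta)/|z|$ are within $o(1)$ of their values on the cycle. For small $r$, the strict inequalities (7) thus imply (2), with a margin proportional to $|z|$. The method fails.

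For the triple in the statement, $\omega$ and all the $E_i$ vanish initially, and $\varepsilon=\sqrt\rho$. If $\sqrt\rho<r'$, the initial bounds hold throughout a neighborhood of this triple. This proves (a).

Under the hypothesis of (b), the unperturbed iterates follow the cycle exactly, with $v$, $w$, $M_v$ and $M_w$ unchanged. After $n$ laps they have the form (5) with $\rho$ replaced by $\Lambda^n\rho$, and for large $n$ part (a) applies. The preceding steps are finite in number, depend continuously on the triple, and satisfy (2) strictly. This proves (b). ∎

*Proof of Theorem 4.* Section 4 obtains the open sets of Theorems 2 and 3(a) from Theorem 1 by an affine change of $u$ and a scaling of $f$. These changes affect only the constants below, so it suffices to consider Theorem 1.

Near the cycle, the quantities in one iteration are bounded by constant multiples of the following powers of $|z|$.

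| Quantities | Order |
|---|---|
| $H_{11}$ | $\lvert z\rvert^{-1}$ |
| $u,\ s^u,\ (Hy)^u,\ g^z,\ y^z,\ H_{12}$ | $1$ |
| $z,\ s^z,\ (Hy)^z,\ g^u,\ y^u,\ H_{22},\ \delta,\ y^THy$ | $\lvert z\rvert$ |

Every sum formed in computing $s$, $x_+$, $y$, $\delta$ and (6) combines terms of one order. The only divisor is $\delta$, and $\delta/|z|$ is bounded away from zero. So is $|z_+/z|$.

After each quantity is divided by its order, an iteration is therefore a fixed sequence of operations on bounded numbers, with divisors bounded away from zero. By hypothesis, the scaled gradients have errors $O(\epsilon_M)$. Hence the computed values of $u_+$, $z_+/z$ and

$$\hat B_+^{-1}=|z_+|\,D_+^{-1}H_+D_+^{-1}$$

differ by $O(\epsilon_M)$ from those of an exact step from the same $x$ and $H$. This bound is uniform as $z\to0$.

Since $E_2$ and $E_3$ are absent, (22) becomes

$$\tilde\varepsilon\le\vartheta\varepsilon,\qquad \|\tilde E_1\|\le\tfrac12\|E_1\|+C(\varepsilon+\omega+\epsilon_M),$$

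possibly with larger $C$ and $\vartheta<1$. The rest of the proof of Theorem 1 applies unchanged, including the continuity argument for the first laps in case (b). ∎

## 4. Interpolation

In this section we choose data that give the objective function the derivatives required by Theorem 1. Failure is unaffected by an affine change of $u$ or a positive scaling of $f$, provided that $x_0$ and $B_0$ are transformed accordingly. It is also unaffected by adding a constant to $f$.

*Proof of Theorem 2.* We may assume that $a=1$ and $b=0$. By independence, there is $r\in\mathbb R^p$ with

$$F'(w_0)^Tr=0,\qquad r^T\partial_u^i\Psi(u_j,v_0,w_0)=P^{(i)}(u_j)\quad(i=0,1,2).$$

Take $Y=F(w_0)-\epsilon r$, with $\epsilon>0$. Then $f/\epsilon$ has the form (3), with

$$h=\frac{\|F-Y\|^2}{2\epsilon},\qquad \varphi=\frac{\Psi^T(F-Y)+z\|\Psi\|^2/2}{\epsilon}.$$

We have $\varphi(u,0,v_0,w_0)=r^T\Psi(u,v_0,w_0)$ and $\nabla h(w_0)=0$. For small $\epsilon$, the matrix

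$$\nabla^2h(w_0)=F'(w_0)^TF'(w_0)/\epsilon+O(1)$$

is positive definite. Apply Theorem 1(a) with $M_w=\nabla^2h(w_0)$ and $M_v=I$. Since $h$ and $\varphi$ depend continuously on $Y$, we obtain an open set for each small $\epsilon$. Their union is the required set. ∎

To apply this theorem to exponentials, recall a standard consequence of Rolle's theorem. For distinct real $\lambda_j$ and nonzero polynomials $Q_j$, the function $\sum_j Q_j(t)e^{-\lambda_jt}$ has fewer than $\sum_j(1+\deg Q_j)$ real zeros. So the hypothesis of Theorem 2 holds for a sum of $q$ exponentials sampled at $p\ge3N+2(q-1)$ distinct times, whenever the $q-1$ terms described by $w_0$ have distinct rates and nonzero amplitudes. We only need to choose $b$ so that the numbers $u_j+b$ avoid those rates.

For networks we use the following lemma.

**Lemma 5.** *Let $\theta_1,\dots,\theta_n\in\mathbb R^{d+1}$ be such that each $\theta_j^T\hat t$ is nonconstant and $\theta_j\ne\pm\theta_l$ for $j\ne l$. Then the constant $1$ and the partial derivatives $\partial_\theta^\alpha\tanh(\theta^T\hat t\,)$ at these points, for $|\alpha|\le2$, are linearly independent functions of $t$.*

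*Proof.* A nontrivial relation has the form

$$\text{constant}+\sum_{j}\sum_{k=0}^2Q_{jk}(t)\tanh^{(k)}(\theta_j^T\hat t\,)=0,$$

with polynomials $Q_{jk}$ that are not all zero. It extends meromorphically to $\mathbb C^d$. Among the nonzero terms, choose $j$ with $\|\theta_j\|$ largest, and then the largest $k$ for this $j$.

The corresponding derivative of $\tanh$ has a pole of order $k+1$ on each hyperplane $\theta_j^T\hat t=\pi i m/2$ with $m$ odd. Another index $l$ that occurs in the relation can share this polar hyperplane only if $\theta_l=\lambda\theta_j$, with $0<|\lambda|<1$ and $\lambda m$ an integer. For each $l$, at most one prime $m$ has this property. Thus $Q_{jk}$ vanishes on infinitely many parallel hyperplanes, a contradiction. ∎

In a network of any width, let $z$ be the outer weight of the last neuron, $u$ its bias and $v$ its input weights. For almost every $(v_0,w_0)$, Lemma 5 shows that the derivatives in Theorem 2 are independent functions of $t$. If $p\ge3N+\dim w$, a maximal minor of their sample matrix is then a nonzero analytic function of $(t_1,\dots,t_p)$. The hypothesis of Theorem 2 therefore holds for almost every choice of inputs.

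*Proof of Theorem 3.* For $\rho=\sqrt2/3$, $M_v=\sqrt2I$ and $M_w=\sqrt2I$, the matrix in (5) is $\sqrt2I$. Dividing the objective by $\sqrt2$, we see that Theorem 1(b) holds with $B_0=I$ and with $P$ replaced by $P/\sqrt2$, provided that

$$\|\nabla^2h(w_0)-I\|\le\kappa. \tag{23}$$

In each case we construct a function $f_\infty$ that satisfies these hypotheses and is, up to additive constants, a limit of the objectives in question. Those objectives have the form (3) and depend continuously on the data, so the theorem follows.

(a) By the bound on zeros above, the $3N$ vectors $(t_i^ke^{-u_jt_i})_{i\le p}$, with $k=0,1,2$, are independent. Hence there is a sum $\Phi(u)=\sum_ir_ie^{-ut_i}$ that agrees with $P/\sqrt2$ to second order at each $u_j$. With $Y_i=-r_ie^{bt_i}$,

$$f(b+u,z)=\tfrac12\|Y\|^2+z\Phi(u)+\frac{z^2}2\sum_ie^{-2(b+u)t_i}.$$

As $b\to\infty$, the last term tends to zero on compact sets together with all its derivatives. We may therefore take $f_\infty=z\Phi(u)$.

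(b) Choose $b$ so that all the numbers $b+u_j$ are positive. Let $z=z_q$, let $b+u$ be the $d$th coordinate of $\theta_q$, and let $v$ consist of its other coordinates, with $v_0=0$. The remaining parameters form $w$. Define $w_0$ by

$$\beta=0,\qquad z_j=1,\qquad \theta_j=\lambda e_j\qquad(j<q),$$

where $\lambda>0$. Let $m_0$ be the network with $w=w_0$ and $z=0$. Put

$$\Omega=\{-1,1\}^{q-1}\times\{0\}^{d-q+1},\qquad Q=\frac1{2|\Omega|}\sum_{t\in\Omega}\big(m(t)-m_0(t)\big)^2 .$$

The last coordinate of every point of $\Omega$ is zero. So $Q$ and its gradient vanish whenever $v=0$ and $w=w_0$. At such points, its Hessian with respect to $w$ is the Gram matrix, for the uniform distribution on $\Omega$, of the functions

$$1,\qquad (\tanh\lambda)\,e_j^Tt,\qquad (1-\tanh^2\lambda)\,\hat t\qquad(j<q).$$

As $\lambda\to\infty$, this matrix tends to the identity in the variables $\beta,z_1,\dots,z_{q-1}$ and to zero in all other entries. Fix $\lambda$ so that it is within $\kappa$ of this limit.

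By Lemma 5, there are finitely many inputs $t_i$ and coefficients $r_i$, with $\sum_i r_i=0$, for which $\Phi(\theta)=\sum_ir_i\tanh(\theta^T\hat t_i)$ has the following properties:

- At each point $\lambda e_j$ with $j<q$, we have $\Phi=0$, $\nabla\Phi=0$ and $\nabla^2\Phi=I$.
- At each point $(b+u_j)e_d$, the function $\Phi$ agrees to second order with $P(e_d^T\theta-b)/\sqrt2$.

Now put

$$f_\infty=Q+\sum_ir_im(t_i)=Q+\sum_{j=1}^qz_j\Phi(\theta_j).$$

At $w_0$, the terms with $j<q$ in the last sum contribute nothing to the value or the gradient. They contribute the missing identity blocks to the Hessian, so (23) holds. At the points $(u_j,z,0,w_0)$, the function $f_\infty$ has the same value and gradient as $zP(u)/\sqrt2$, and its coefficient $\varphi$ has the required second derivative in $u$. Thus $f_\infty$ satisfies all the hypotheses.

Finally, form a training set from the inputs $t_i$ and $n$ copies of $\Omega$, and let $p$ be its size. Give $t\in\Omega$ the response $m_0(t)$, and give $t_i$ the response $-pr_i$. The objective is

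$$f=\frac{n|\Omega|}{p}\,Q+\sum_ir_im(t_i)+\frac1{2p}\sum_im(t_i)^2+\frac p2\sum_ir_i^2 .$$

Apart from the final constant, it converges to $f_\infty$ as $n\to\infty$, on compact sets and with all derivatives. For large $n$, the method therefore fails on a neighborhood of this training set and starting point. ∎
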